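\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{{\bf P}}
\newcommand{\EE}{{\bf E}}

\makeatletter
\renewcommand\@biblabel[1]{\relax}
\makeatother

\begin{document}

\title{An almost linear time algorithm for uniformly random complete matching under a caliper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that two groups of equal size, with $N$ subjects in total, can be completely matched on a scalar score under a caliper whose width is constant or $1$-Lipschitz in each score. We show how to draw one of the admissible complete matchings from the uniform distribution, up to total variation error $N^{-a}$ for any fixed $a$, in $N^{1+o(1)}$ operations. Nothing is assumed about the distribution of the scores or the number of admissible pairs.

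The algorithm applies to perfect matchings of every monotone (bipartite permutation) graph given by its intervals. For this class, the bound of Dyer, Jerrum and M\"uller for the switch chain is $O(N^7\log N)$. The proof rests on a correlation inequality for permanents of interval matrices.
\end{abstract}

\section*{Introduction}

Matching on the propensity score (Rosenbaum and Rubin, 1983) forms pairs of a treated and a control subject with close values of a scalar index. Closeness is usually enforced by a caliper, an upper bound for the score distance within a pair. Ruzankin (2017) showed that, for sorted scores and a Lipschitz caliper, a largest matching can be found in $O(N)$ operations. He also observed that the subjects selected by any matching can be paired anew, in the order of their scores, without violating the caliper.

The sorted pairing is typically one of exponentially many. Some statistical tasks require a uniformly random one. An example is to study how a paired statistic varies over the admissible pairings of the selected subjects. Another is the test of independence for truncated data (Efron and Petrosian, 1999). If $X$ and $Y$ are independent, but a pair is recorded only when $|X-Y|\le c(X,Y)$, then, given the two samples, the recorded pairing is uniform over the complete matchings under the caliper $c$. We show that drawing a random complete matching has the same complexity exponent as finding one.

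Diaconis, Graham and Holmes (2001) studied this sampling problem under the name of permutations with monotone interval restrictions. They proposed the switch chain, which repeatedly exchanges the partners of two subjects, and conjectured that it mixes rapidly. Dyer, Jerrum and M\"uller (2017) proved the conjecture with the bound $O(N^7\log N)$. This is the best published bound specific to the whole class that we know of. No analysis of that chain can give less than order $N^2$, since it waits that long to propose a given exchange. Polynomial algorithms for arbitrary bipartite graphs are due to Jerrum, Sinclair and Vigoda (2004) and Bez\'akov\'a et al. (2008). Exact counting is \#P-complete already for monotone graphs (Liu and Meng, 2026). Miao and Yin (2026) sample matchings of unrestricted size, at fixed activity, in time nearly linear in the number of edges. In our problem everybody must be matched, and the number of edges may be of order $N^2$.

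We use several known ideas: path coupling (Bubley and Dyer, 1997), recursive division into overlapping blocks (see Martinelli, 1999), and sampling from strongly log-concave distributions (Anari et al., 2019; Br\"and\'en and Huh, 2020; Cryan, Guo and Mousa, 2021). The main new tool is a coupling under which two random matchings, revealed from left to right, always have the same unused controls up to one replacement. This property is akin to stochastic covering (Pemantle and Peres, 2014).

Sec.~1 states the algorithm and the results. The coupling is constructed in Sec.~2 and applied in Sec.~3. Sec.~4 treats the base case of the recursion, and Sec.~5 completes the proof of the main theorem.

\section{Random complete matching}

Let $X_1\le\dots\le X_n$ and $Y_1\le\dots\le Y_n$ be the scores of the treated and control subjects, and let $N=2n$. Let $c(x,y)\ge0$ be Lipschitz with constant 1 in each argument. A pair $(i,j)$ is \emph{admissible} if $|X_i-Y_j|\le c(X_i,Y_j)$. From now on a \emph{matching} means $n$ disjoint admissible pairs, and we assume that one exists. For instance, the $N$ subjects may be those retained by any one-to-one procedure with this caliper.

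We call the treated subjects \emph{rows} and the controls \emph{columns}. The function $x-y-c(x,y)$ is nondecreasing in $x$ and nonincreasing in $y$, and the opposite holds for $y-x-c(x,y)$. So the rows admissible for column $j$ form an interval $[\alpha_j,\beta_j]$, and
\begin{equation}\label{mono}
\alpha_1\le\dots\le\alpha_n,\qquad \beta_1\le\dots\le\beta_n.
\end{equation}
These numbers can be found with $O(N)$ tests of admissibility. We use nothing but (\ref{mono}), which defines the monotone graphs. We often identify a column with its interval.

By (\ref{mono}), if $j<j'$ and $j$ is matched to a later row than $j'$, then the two columns may exchange partners. In particular, the pairs $(i,i)$ form a matching.

\subsection{The main algorithm}

Let $\varepsilon\in(0,1)$ be the required accuracy, and put $\ell=\max\{\ell_0,\ln(N/\varepsilon)\}$. We use a small absolute constant $\gamma>0$ and large absolute constants $C_0$ and $\ell_0$, chosen in this order. Distances between distributions are in total variation.

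To \emph{resample} an interval of rows means to match these rows anew, uniformly at random, to the same set of columns. These rows and columns form a subproblem that again satisfies (\ref{mono}).

\medskip
{\bf Segments and strips.} Mark the row $\beta_1$. After marking a row $s$, mark $\beta_j$ for the first $j$ with $\alpha_j>s$, as long as such a $j$ exists. Cutting after each mark divides the rows into \emph{segments}. By (\ref{mono}), every column contains a mark and meets at most two segments. Combine the segments into consecutive \emph{strips} $P_1,\dots,P_d$ of $\lceil C_0\ell^6\rceil$ segments each, the last strip being possibly shorter. Put $P_{d+1}=\emptyset$.

\medskip
{\bf Blocks.} Consider the subproblem on $P=P_r\cup P_{r+1}$, with its columns numbered consecutively. Each column contains a mark or the first row of $P$. Let $s_j$ be the first such row in column $j$. Group the columns by the values of
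$$s_j,\qquad \lfloor\log_{1+\gamma}(s_j-\alpha_j+1)\rfloor,\qquad \lfloor\log_{1+\gamma}(\beta_j-s_j+1)\rfloor .$$
By (\ref{mono}) this gives $O(\ell^7)$ groups of consecutive columns.

If the columns of a group have $w_0$ common rows, then their left ends differ by at most $\gamma w_0$, and so do their right ends. Since a matching exists, the group has at most $2w_0$ columns. Select its first column, every $(\lfloor\gamma w_0\rfloor+1)$-th column after that, and its last column.

Let $y_1<\dots<y_Q$ be all the selected columns, so that $Q=O(\ell^7)$. Their intervals $I_1,\dots,I_Q$ are the \emph{blocks}. The blocks cover $P$, and successive selected columns $y<y'$ satisfy
\begin{equation}\label{close}
y'=y+1\quad\mbox{or}\quad
\max\{y'-y-1,\ \alpha_{y'}-\alpha_y,\ \beta_{y'}-\beta_y\}\le\gamma(\beta_y-\alpha_{y'}+1).
\end{equation}
Put $R=\lceil\exp(C_0\ell^{2/3})\rceil$.

\medskip
\noindent{\bf Algorithm U.}
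\begin{lstlisting}
function shuffle($a,b$)
   if ($a=b$)
      resample $I_a$ by the method of Sec. 4
   else
      $q:=\lfloor(a+b)/2\rfloor$
      repeat $R$ times
         shuffle($q+1,b$)
         shuffle($a,q$)
      end repeat
   end if
end function

match row $i$ to column $i$ for all $i$
for ($r=1,...,d$)
   construct the blocks $I_1,...,I_Q$ for $P_r\cup P_{r+1}$
   shuffle($1,Q$)
end for
\end{lstlisting}

\begin{theorem}\label{main}
Let $(\ref{mono})$ hold and let a complete matching exist. Algorithm~U outputs a complete matching whose distribution is within $\varepsilon$ of the uniform one. It uses at most
$$N\exp\big(O(\ell^{2/3}\log\ell)\big)$$
operations and random bits. For $\varepsilon=N^{-a}$ with fixed $a>0$, this is $N^{1+o(1)}$.
\end{theorem}

The proof is in Sec.~5. For the truncated data of the Introduction, a Monte Carlo test based on $B$ independent runs therefore costs $BN^{1+o(1)}$ operations, and its level exceeds the nominal one by at most $BN^{-a}$.

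The theorem has two limitations. It does not cover sampling from the largest matchings when some subjects must stay unmatched. Also, the constants in the proof are large, so we make no claim about speed at practical sample sizes.

\subsection{The three steps of the analysis}

The following statements concern any problem that satisfies (\ref{mono}), has a matching, and has at most $e^\ell$ rows. They justify the outer loop, the recursion, and its base case, respectively.

\begin{theorem}\label{local}
Let the rows be divided into intervals so that each column meets at most two of them. Let at least $C_0\ell^6$ of these intervals lie between rows $t'<t$. Condition a uniform matching on the set of columns matched to the rows $\ge t$. For any two possible values of this set, the conditional distributions of the partners of the rows $\le t'$ are within $e^{-3\ell}$.
\end{theorem}

\begin{theorem}\label{two}
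Let columns $y<y'$ satisfy $(\ref{close})$. Starting from any matching, resample alternately the rows $\ge\alpha_{y'}$ and the rows $\le\beta_y$, $R$ times each. The resulting distribution is within $e^{-3\ell}$ of the uniform one.
\end{theorem}

\begin{theorem}\label{base}
Let there be $m$ rows, and let some column contain all of them. Given one matching, a matching within $e^{-3\ell}$ of uniform can be drawn in $m\ell^{O(1)}$ operations.
\end{theorem}

The proofs are in Subsections~3.1 and~3.2 and in Sec.~4.

\section{A coupling with a single discrepancy}

\subsection{A correlation inequality}

In this subsection the columns of a system $H$ may be arbitrary intervals of rows. We write $H+J$ for adding a column $J$, and $H-s$ or $H-f$ for deleting a row or a column. Let $Z$ denote the number of complete matchings. A \emph{prefix} is an initial interval of rows.

\begin{lemma}\label{corr}
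Let $H$ have two more rows than columns, and let $I\subseteq I'$ and $J\subseteq J'$ be prefixes. Then
$$Z(H+I+J)\,Z(H+I'+J')\le Z(H+I+J')\,Z(H+I'+J).$$
\end{lemma}

\noindent{\bf Proof.}
Put $z_s=Z(H-s+J)$ and $z'_s=Z(H-s+J')$. Then $0\le z_s\le z'_s$ and $Z(H+I+J)=\sum_{s\in I}z_s$, and similarly for $J'$. We show that
\begin{equation}\label{ind}
\sum_{i<s}z_i\le\frac{z_s}{z'_s}\sum_{i<s}z'_i\qquad\mbox{whenever }z'_s>0.
\end{equation}
By (\ref{ind}), the ratio of the partial sums is nondecreasing where it is defined, which gives the lemma. This ratio is then also at most every later $z_s/z'_s$. So, for any interval $F$ disjoint from a prefix $I$,
\begin{equation}\label{disj}
Z(H+I+J)\,Z(H+F+J')\le Z(H+I+J')\,Z(H+F+J).
\end{equation}

We use induction on the number of rows. Let $I_s$ be the prefix of rows before $s$, and $I_f$ the prefix of rows before the column $f$. For $K=J$ and $K=J'$ we claim that
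\begin{equation}\label{iden}
Z(H+I_s+K)=h_KZ(H-s+K)+\sum_{f\in H:\ s\in f}Z(H-s-f+I_f+K),
\end{equation}
where $h_K$ is $|I_s|$ minus the number of columns of $H+K$ contained in $I_s$.

Take a matching counted on the left. Let $i$ be the partner of $I_s$, and $f$ the partner of $s$. If $i\in f$, move $f$ to $i$ and delete $I_s$. This is a bijection onto the matchings of $H-s+K$ with a distinguished row $i<s$ whose column contains $s$. A column matched before $s$ either contains $s$ or lies in $I_s$, so there are always $h_K$ such rows. If $i\notin f$, then $i\in I_f$, and $f\ne K$ because $K$ is a prefix. These matchings give the sum in (\ref{iden}).

Apply (\ref{disj}) to the smaller system $H-s-f$, with $I=I_f$ and $F=f\setminus\{s\}$. Each term of the sum for $K=J$ is then at most $z_s/z'_s$ times the same term for $K=J'$. The same is true of the first term of (\ref{iden}), since $h_J\le h_{J'}$. This proves (\ref{ind}). When $H$ has no columns the sum is empty, which starts the induction. $\square$

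\subsection{The coupling}

A \emph{state at row $t$} is a set $S$ of columns that can be matched onto the rows $t,\dots,n$. Let $\PP_S$ be the uniform distribution on these matchings, and let $\tau_f$ be the partner of column $f$. We generate a matching row by row: row $t$ \emph{picks} $f$ with probability $b(f)=\PP_S(\tau_f=t)$, and the next state is $S-f$. We write $b(C)=\sum_{f\in C}b(f)$ and $b(\ge j)=\sum_{f\ge j}b(f)$.

A column $f$ is \emph{released} if $\alpha_f\le t$. Released columns are prefixes of the remaining rows. For released $f<g$ in $S$, exchanging their partners gives
\begin{equation}\label{exch}
b(g)=\PP_S(\tau_f=t,\ \tau_g\le\beta_f)\le b(f),\qquad \PP_S(\tau_f>s)\le\PP_S(\tau_g>s).
\end{equation}
For a set $C\subseteq S$ of released columns, let $M(C,s)$ be the number of $f\in C$ with $\tau_f\le s$. By Lemma~\ref{corr} these events are pairwise nonpositively correlated, so
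\begin{equation}\label{var}
{\bf Var}\,M(C,s)\le\EE M(C,s).
\end{equation}

Two states at row $t$ are \emph{neighbors} if they have the form $S_0+j$ and $S_0+j'$ with released $j<j'$. We call $\{j,j'\}$ the \emph{discrepancy}. The copy of the process that holds $j'$ is the \emph{leader}, and the other is the \emph{follower}. From now on $b$ denotes the picking probabilities of the leader, and $a$ those of the follower.

For $f\in S_0$ with $b(f)>0$ put $\eta(f)=1-a(f)/b(f)$. Let $\eta_0=\eta(g_0)$, where $g_0$ is the least column $g>j'$ with $b(g)>0$. If there is none, put $\eta_0=1$.

\begin{lemma}\label{eta}
We have $a(f)\le b(f)$ for all $f\in S_0$, the function $\eta$ is nondecreasing, and
\begin{equation}\label{excess}
\sum_{g>j'}b(g)\big(\eta(g)-\eta_0\big)\le b(j').
\end{equation}
\end{lemma}

The first assertion is Lemma~\ref{corr} with $H=S_0-f$, $I=\{t\}$, $I'=f$, $J=j$, $J'=j'$. For the second, take released $f<g$ and apply Lemma~\ref{corr} on the rows $>t$ with $H=S_0-f-g$, $I=f$, $I'=g$. This gives $a(g)b(f)\le b(g)a(f)$. We prove (\ref{excess}) after defining the coupling.

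\medskip
{\bf One step of the coupling.} The leader picks $f$ with probability $b(f)$. Let $\xi$ be an independent uniform variable on $(0,1)$.
\begin{itemize}
\item If $f=j'$, the follower picks $j$. This is a \emph{merger}, and afterwards the copies make identical picks.
\item If $f\ne j'$ and $\xi\ge\eta(f)$, the follower also picks $f$.
\item If $f\ne j'$ and $\xi<\eta(f)$, the follower picks $j$, and its new state is $S_0$. The discrepancy becomes $\{f,j'\}$, and we say that $f$ \emph{enters} it. If $f>j'$, the copies change roles, which we call an \emph{overtaking}.
\end{itemize}
Given the past of both copies, each copy has the correct distribution. The states always remain neighbors or coincide. So, for neighbors, the expected numbers of columns of a given set that are unmatched after a given row differ by at most 1.

In particular, let $C$ be a set of released columns of a state $S$, with least element $f$ and $b(f)>0$. By (\ref{exch}), and since $S-f$ and $S-g$ are neighbors when $g\ne f$ and $b(g)>0$,
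\begin{equation}\label{count}
\EE_S\big(M(C,\beta_f)\mid\tau_f=t\big)=\frac{b(C)}{b(f)},\qquad
\Big|\EE_S\big(M(C,\beta_f)\mid\tau_g=t\big)-\frac{b(C)}{b(f)}\Big|\le1.
\end{equation}

\noindent{\bf Proof of (\ref{excess}).}
The sum vanishes if $\eta_0=1$. Otherwise let $C$ consist of the released columns of $S_0$ greater than $j'$. The sum equals
$$(1-\eta_0)b(C)-a(C)=a(g_0)\left(\frac{b(C)}{b(g_0)}-\frac{a(C)}{a(g_0)}\right).$$
The two fractions are the expectations of $M(C,\beta_{g_0})$ in the two copies after both pick $g_0$. The resulting states are neighbors, so the difference is at most 1. Finally, $a(g_0)\le b(g_0)\le b(j')$. $\square$

\begin{lemma}\label{merge}
Let $s\le\beta_j$, and let $q$ be the probability that $\tau_{j'}\le s$ for the leader. With probability at least $q^2/2$, a merger occurs by row $s$ and before any other change of the discrepancy.
\end{lemma}

\noindent{\bf Proof.}
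While $j'$ is unmatched, let $\rho_i$ be the leader's conditional probability of $\tau_{j'}\le\beta_j$ at the beginning of row $i$. This is the number of completions with $j'$ replaced by $j$, divided by the number of completions. So a common pick $f$ at row $i$ has $a(f)/b(f)=\rho_{i+1}/\rho_i$. With $\tau=\tau_{j'}$, the probability in question is therefore $\EE(\rho_\tau/\rho_t;\ \tau\le s)$.

Stopping at the first $i$ with $\rho_i\le\theta$ gives $\PP(\tau\le s,\ \rho_\tau\le\theta)\le\theta$. Since $\rho_t\le1$, the expectation is at least $\int_0^q(q-\theta)\,d\theta$. $\square$

\subsection{Rounds}

A \emph{round} lasts until the next merger or overtaking, inclusive. During a round the leader and $j'$ do not change, so the round ends by row $\beta_{j'}$. We also allow a round to be \emph{interrupted} before some row, by a rule depending on the past.

A \emph{signal} occurs at a row if the leader picks a column $\ge j'$ and $\xi<\eta_0$. A signal ends the round. Given the past and a signal, the leader picks $f\ge j'$ with probability $b(f)/b(\ge j')$.

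\begin{lemma}\label{round}
Let $p$ be the probability that a round ends in a merger. At the start of the round, let $C$ be a set of released columns of the leader with least element $j'$, and let $\nu=\EE M(C,\beta_{j'})$ for the leader. Let $0<\delta<1$. Outside an event of probability $6p+3\delta$, the round is either interrupted or ends with a signal at a row at whose beginning at least half of $C$ is unmatched and
$$\delta\nu/8\le b(C)/b(j')\le2\nu/\delta.$$
\end{lemma}

\noindent{\bf Proof.}
The number $p$ is the expected sum of $b(j')$ over the rows of the round. By (\ref{excess}), the round ends without a signal with probability at most $2p$. By (\ref{exch}), each column of $C$ is picked during the round with probability at most $p$. So more than half of $C$ is picked with probability at most $2p$.

Let $T$ be the row of the signal, and $\nu_T$ the value of $b(C)/b(j')$ there. In the copy that leads in this round, let $C'=\{f\in C:\tau_f\le\beta_{j'}\}$, and let $M_T$ be the number of $f\in C'$ with $\tau_f\ge T$. By (\ref{count}), the expectation of $M_T$, given the past and the signal, is within 1 of $\nu_T$. Thus $\EE(\nu_T;\mbox{ signal})\le\nu+1\le2\nu$, and the upper bound fails with probability at most $\delta$.

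The lower bound is trivial if $\delta\nu\le8$, so let $\delta\nu>8$. By (\ref{var}), $\PP(|C'|<\nu/2)\le4/\nu<\delta$. Given $C'$ and the past, the unmatched members of $C'$ are interchangeable, so each is as likely to be picked as $j'$. Hence more than half of $C'$ is picked during the round with probability at most $2p$. Outside these two events, a signal comes with $M_T\ge\nu/4$. By Markov's inequality,
$$\PP(\mbox{signal},\ \nu_T<\delta\nu/8,\ M_T\ge\nu/4)\le\frac{\delta\nu/8+1}{\nu/4}\le\delta.\qquad\square$$

\section{Proofs of convergence}

Everything in Sec.~2 has a mirror version, in which the orders of rows and columns are reversed. We also need the following remark. Suppose that the state of a matching at row $t$ differs from $\{t,\dots,n\}$. Then it contains some $j<t$ and omits some $j'\ge t$, and these columns may exchange partners. So \emph{the states of any two matchings are joined by a chain of at most $2n$ neighbors, all of which are states of matchings.}

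\subsection{Proof of Theorem~\ref{local}}

Let $L=\lfloor\log_2n\rfloor+2$, $\delta=1/(8L)$, and $\theta=\delta^2/32$. Starting from any neighbors, let $p$ be the probability of a merger in the first $L$ rounds. We show that $p\ge\theta^2/18$.

Let $j_i$ be the larger column of the discrepancy in round $i$. Let $b_i$ be the leader's picking probabilities at the last row of that round, and put $n_i=b_i(\ge j_i)/b_i(j_i)$. By (\ref{exch}), $1\le n_i\le n$.

Suppose that round $i<L$ ends with a signal and an overtaking. The new leader has the state that the old leader would have had after picking $j_i$. By (\ref{exch}), it matches $j_{i+1}$ by row $\beta_{j_i}$ with probability $q_i=b_i(j_{i+1})/b_i(j_i)$. By Lemma~\ref{merge}, the events $q_i>\theta$ have total probability at most $2p/\theta^2$. Moreover, given the past and a signal, the event $b_i(\ge j_{i+1})<\delta\, b_i(\ge j_i)$ has probability at most $\delta$.

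Suppose that neither event occurs. Apply Lemma~\ref{round} to round $i+1$, taking for $C$ the columns $\ge j_{i+1}$ of the new leader that were released at the last row of round $i$. By (\ref{count}) and $\nu\ge1$,
$$\nu\ge\frac{b_i(\ge j_{i+1})}{2b_i(j_{i+1})}\ge\frac{\delta n_i}{2\theta}.$$
Outside the exceptional event of the lemma, round $i+1$ ends with a signal and $n_{i+1}\ge\delta\nu/8\ge2n_i$. For the first round we use the lemma with $C=\{j_1\}$.

The merger and all the exceptional events together have probability at most $4\delta L+9p/\theta^2$. One of them must occur, since otherwise $n_L\ge2^{L-1}>n$. So $p\ge\theta^2/18=\Omega(\ell^{-4})$.

Now run the mirror coupling downwards from row $t-1$. All the rows of a round lie in one column, so each round advances by at most two of the given intervals. Thus there is time for $\Omega(C_0\ell^5)$ series of $L$ rounds before row $t'$. The probability of no merger is at most $\exp(-\Omega(C_0\ell))$. Summing along a chain of at most $2n$ neighbors proves the theorem. $\square$

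\subsection{Proof of Theorem~\ref{two}}

Put $t_1=\alpha_{y'}$, $t_2=\beta_y$, and $w=t_2-t_1+1$. If $w\le0$, then $y'=y+1$, the problem splits into two independent parts, and the theorem is obvious. Let $w\ge1$.

We couple two resamplings of the rows $\ge t_1$ as in Sec.~2. The steps at rows $t_1,\dots,t_2$ form a \emph{forward pass}. If no merger occurs in the pass, the discrepancy after row $t_2$ is called \emph{final}. Each of its columns is matched to a row $\le t_2$ in one copy and to a row $>t_2$ in the other. So the copies are neighbors for the mirror coupling, which we use for the rows $\le t_2$. This gives a \emph{backward pass}, and so on. After a pass with a merger, the next resampling makes the two matchings equal.

We will prove that, from any neighbors,
\begin{equation}\label{goal}
\PP\big(\mbox{a merger within }O(\ell^{2/3})\mbox{ passes}\big)\ge\exp\big(-O(\ell^{2/3})\big).
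\end{equation}
Repeating (\ref{goal}) and summing along a chain of neighbors then gives the theorem. The idea is that a pass in which a merger is unlikely has a fair chance to multiply a certain count of columns, and this count cannot exceed $n$.

\medskip
{\bf Low and high columns.} We divide the columns into an initial part (\emph{low}) containing $y$ and a final part (\emph{high}) containing $y'$. All low columns are released at $t_1$. Let $t_3\ge t_2$ be the largest $\beta_f$ of a low column. The \emph{reserve} of a state at row $t$ is $t_2-t+1$ minus the number of its low columns. It decreases by 1 when a high column is picked and is otherwise unchanged.

We arrange that the forward pass is in one of two cases:
\begin{itemize}
\item[(I)] $t_3=t_2$;
\item[(II)] $\gamma w\ge1$, $t_3\le t_2+\gamma w$, at most $\gamma w$ low columns have $\beta_f>t_2$, and the reserve at $t_1$ is at least $w/3$.
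\end{itemize}
The same is to hold for the backward pass in the mirror sense, with low and high interchanged.

If $y'=y+1$, then (I) holds in both directions. Otherwise fix a matching. By symmetry we may assume that at most $w/2$ rows of $[t_1,t_2]$ are matched to columns $\le y$. Declare the columns $<y'$ low. The rows before $t_1$ take only low columns, so the number of low columns left at $t_1$ is the same for all matchings. By (\ref{close}) it is at most $w/2+\gamma w$. So (II) holds forwards and (I) holds backwards.

It suffices to study a forward pass in each case. In case (I) all conditions on the reserve below are to be ignored. If the reserve of a state is at least $w/11$, then each of its released columns $f$ satisfies
\begin{equation}\label{late}
\PP(t_2<\tau_f\le t_3)\le11\gamma\,\PP(\tau_f\le t_2).
\end{equation}
Indeed, if $t_2<\tau_f\le t_3$, then $f$ may exchange partners with any of at least $w/11$ high columns matched to the remaining rows $\le t_2$. Each resulting matching arises in at most $t_3-t_2$ ways.

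\medskip
{\bf The final discrepancy.} The next lemma shows that the final discrepancy tends to avoid the smallest of the available columns.

\begin{lemma}\label{entry}
Let the pass be at the beginning of a row $t\le t_2$. Let $F$ be a set of columns with $\beta_f\ge t_2$, and let $B\subseteq F$ be a set of released columns that precede all other members of $F$. For each copy, consider the released members of $F$ that it matches to rows in $[t,t_2]$. Let $\varphi$ and $\varphi'$ be the proportions of $B$ among them, with $0/0=0$. For $0<\delta\le1/2$, the probability that a column of $B$ enters the discrepancy at a row $\ge t$ and belongs to the final discrepancy is at most
$$4\delta+\EE(\varphi+\varphi')/\delta.$$
\end{lemma}

\noindent{\bf Proof.}
Fix a copy, and let $\varphi_s$ be its proportion defined at row $s$ instead of $t$. Condition on its state after row $t_2$ and on the past of both copies. Then a pick from $F$ at row $s$ is uniform over the columns counted in the denominator of $\varphi_s$, since all of them contain $[s,t_2]$. A uniform removal does not increase the expected proportion of $B$, and new releases can only lower it. So $\varphi_s$ is a supermartingale under this conditioning, both in $s$ and along the successive picks from $F$.

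Let $\pi_i$ be the probability that the $i$-th pick from $F$ in $[t,t_2]$ lies in $B$, given only its row and the past. Put $\pi_i=0$ if there is no such pick. This is the conditional expectation of $\varphi_s$ at that row. So $(\pi_i)$ is a supermartingale with $\EE\pi_1\le\EE\varphi_t$. By the maximal inequality, outside an event of probability $\EE(\varphi+\varphi')/\delta$, we have $b(B)\le\delta\, b(F)$ at every row of the pass where the current leader picks from $F$.

At a given row, a column $f\in S_0$ enters the discrepancy and stays to the end with probability $b(f)\zeta(f)$, where
$$\zeta(f)=\eta(f)\,\PP_{S_0}(\tau_f>t_2).$$
This function is nondecreasing by Lemma~\ref{eta} and (\ref{exch}). Put also $\zeta(j')=1$. If $b(B)\le\delta\, b(F)$, then
$$\sum_{f\in B\setminus\{j'\}}b(f)\zeta(f)\le2\delta\sum_{f\in F\setminus B}b(f)\zeta(f).$$
The expected total of $\sum_fb(f)\zeta(f)$ over the rows of the pass is at most 2, since it counts columns of the final discrepancy or a merger. The lemma follows. $\square$

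\medskip
If both columns of the discrepancy are low, its \emph{depth} is the number of low columns $\ge j'$ in the leader's state. For two high columns at the start of a backward pass, the depth is defined in the mirror way. At each row of a forward pass, let $\lambda$ be the expected number of the leader's released high columns that it will match by row $t_2$. Below, $\kappa$ denotes small positive absolute constants.

\begin{lemma}\label{final}
Let the pass be at the beginning of a row $t\le t_2$, with both reserves at least $w/5$.

\emph{(a)} With probability at least $0.9$, the pass ends with a merger or with a final discrepancy of two high columns.

\emph{(b)} Suppose also that both columns of the current discrepancy are low and that $\lambda$ exceeds a suitable absolute constant. With probability at least $1/2$, the pass ends with a merger or with a final discrepancy of two high columns and depth at least $\kappa\lambda$.
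\end{lemma}

\noindent{\bf Proof.}
(a) In case (I) no low column is left after row $t_2$. In case (II), let $t'\le t_2$ be the first row at which one of the reserves is at most $w/10$. The reserves differ by at most 1, and $w\ge1/\gamma$ is large. So at $t'$ both reserves are at least $w/11$, and each copy has picked at least $w/11$ high columns since row $t$. By (\ref{late}), the probability that a low column of the discrepancy at $t'$ stays to the end is at most $22\gamma$.

Let $B$ consist of the low columns with $\beta_f>t_2$, and let $F$ consist of $B$ and all high columns. Define $\varphi_s$ for either copy as in the preceding proof. While $\varphi_s>\sqrt\gamma$, each pick from $F$ lies in $B$ with conditional probability greater than $\sqrt\gamma$. Since $|B|\le\gamma w$, the expected number of picks from $F$ before $\varphi_s$ first drops to $\sqrt\gamma$ or below is at most $\sqrt\gamma\,w$. So this drop happens by row $t'$, except with probability $11\sqrt\gamma$. The supermartingale property gives $\EE\varphi_{t'}\le12\sqrt\gamma$.

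Apply Lemma~\ref{entry} at row $t'$ with $\delta=\gamma^{1/4}$. The total probability of failure is at most $22\gamma+28\gamma^{1/4}$, which is at most $0.1$ for small $\gamma$.

(b) Let $F$ be the set of released high columns in the current states. It is the same for both copies. Put $\delta=1/30$. Let $B$ be the shortest initial part of $F$ with $\EE M(B,t_2)\ge\delta^2\lambda/4$ for the leader. The expectations for the two copies differ by at most 1. By (\ref{var}), for either copy,
$$\EE\varphi\le\frac{\delta^2\lambda/4+2}{\lambda/2}+\PP\big(M(F,t_2)<\lambda/2\big)\le\delta^2$$
when $\lambda$ is large. By Lemma~\ref{entry}, the final discrepancy meets $B$ with probability at most $6\delta=0.2$. By (\ref{var}) again, with probability at least $0.9$ we have $M(B,t_2)\ge\delta^2\lambda/8$ in both copies. A high column of the final discrepancy that is outside $B$ is greater than all of $B$. Together with (a), this proves (b). $\square$

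\medskip
{\bf Growth of the depth.} Put $u=\ell^{1/3}$, $D_1=\exp(u)$, and $D_2=\exp(u^2)$. For $k\ge1$, consider all starts of a forward pass with two low columns, or of a backward pass with two high columns, that have depth at least $k$. Let $V(k)$ be the least probability, over these starts, of a merger within $1+\lceil2\ln(n/k)/u\rceil$ passes. Put $V(k)=1$ if there are no such starts, in particular if $k>n$.

\begin{lemma}\label{growth}
We have
$$V(k)\ge\kappa\min\left\{V(\kappa D_1k),\ \frac{V(\kappa D_2k)}{D_1},\ \frac1{D_1D_2\ell}\right\}.$$
\end{lemma}

\noindent{\bf Proof.}
Consider a forward pass with initial depth at least $k$. Let $G_i$, $i=1,2$, be the event that the pass reaches a row where both columns of the discrepancy are low, the reserve is at least $w/5$, and $\lambda\ge D_ik$. We have $\kappa D_i\ge\exp(u/2)$ for large $\ell_0$. By Lemma~\ref{final}(b), once $G_i$ occurs, a merger within the allowed number of passes has conditional probability at least $V(\kappa D_ik)/2$.

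We need two estimates. First, suppose that $j'$ is low, the reserve is at least $w/5$, and $\lambda<D_ik$. Let $g$ be the last low column of the leader. Apply (\ref{count}) to $g$ together with the released high columns, and then use (\ref{late}). This gives
\begin{equation}\label{high}
b(\mbox{high})\le(2\lambda+1)\,b(g)\le3D_ik\,b(g).
\end{equation}
If $b(g)=0$, this holds by (\ref{exch}).

Second, in case (II) we interrupt the first round when the reserve falls below $w/4$, and the second when it falls below $w/5$. If $j'$ is low, then (\ref{count}) gives $b(\ge j')\le2w\,b(j')$, because at most $2w$ rows remain up to $\beta_{j'}$. So a round with merger probability $p$ contains on average at most $2wp$ picks of high columns. In the two rounds considered below, an interruption needs at least $w/20$ such picks. Its probability is therefore at most $40p$.

\smallskip
\emph{The first round.} If a merger in this round, or the event $G_1$, has probability at least $1/200$, we are done. Otherwise apply Lemma~\ref{round} with $\delta=1/100$ to the low columns $\ge j'$. With probability at least $1/2$, the round ends with a signal at a row where (\ref{high}) holds with $D_1$, and where the leader's low columns $\ge j'$ are
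$$j'=f_1<f_2<\dots<f_{k'},\qquad k'\ge k/2.$$
Choose $r$ to maximize $r\,b(f_r)$. Then $b(f_i)\le r\,b(f_r)/i$ for all $i$. Summing over $i$, and using (\ref{high}), we get
$$\sum_{i\le k'}b(f_i)\le2\ell r\,b(f_r),\qquad b(\mbox{high})\le6D_1r\,b(f_r).$$
Since $2\ell\le D_1$, with conditional probability at least $1/(28D_1)$ the leader picks some $f_i$ with $r/4\le i\le\lceil r/2\rceil$.

If $i=1$, this is a merger. Otherwise a second round starts with the discrepancy $\{j',f_i\}$ and reserve at least $w/4$. Put
$$C_1=\{f_i,\dots,f_r\},\qquad C_2=\{f_i,\dots,f_{k'}\}.$$
Then $r/2\le|C_1|\le r$, $|C_2|\ge k/4$, and $b(f_r)\le b(f_i)\le4b(f_r)$. Hence $b(C_1)/b(f_i)\ge r/8$ and $b(C_2)/b(f_i)\le2\ell r$. By (\ref{count}), the number $\nu$ of Lemma~\ref{round} for the second round is at least $\max\{1,r/8-1\}\ge r/16$ for $C_1$, and at most $3\ell r$ for $C_2$.

\smallskip
\emph{The second round.} Condition on such a start. It suffices to show that either $G_2$ has conditional probability at least $1/200$, or a merger in this pass has conditional probability at least $\kappa/(D_2\ell)$.

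We may assume that $G_2$ and a merger in this round both have conditional probability less than $1/200$. Apply Lemma~\ref{round} with $\delta=1/100$ to $C_1$ and to $C_2$. With probability at least $1/2$, the round ends with a signal at a row where (\ref{high}) holds with $D_2$, at least $k/8$ columns of $C_2$ remain, and the new picking probabilities satisfy
$$b(C_1)\ge\kappa r\,b(f_i),\qquad b(C_2)=O(\ell r)\,b(f_i).$$
By (\ref{high}) and (\ref{exch}), $b(\mbox{high})\le24D_2b(C_2)$. So $b(\ge f_i)=O(D_2\ell r)\,b(f_i)$.

Put $q_f=b(f)/b(f_i)$. The pick $f_i$ is a merger. If the pick is another $f\in C_1$, then by (\ref{exch}) and (\ref{late}) the new leader matches $f$ by row $\min\{\beta_{f_i},t_2\}$ with probability at least $q_f/2$. By Lemma~\ref{merge}, a merger in this pass then has probability at least $q_f^2/8$. By H\"older's inequality, the probability of a merger given the signal is at least
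$$\frac{b(f_i)}{8\,b(\ge f_i)}\sum_{f\in C_1}q_f^3\ \ge\ \frac{(\kappa r)^3/r^2}{O(D_2\ell r)}\ =\ \Omega\Big(\frac1{D_2\ell}\Big).\qquad\square$$

\medskip
Now iterate Lemma~\ref{growth} from $k=1$. Recall that $n\le\exp(u^3)$. Before $k$ exceeds $n$, the first alternative can be used $O(u^2)$ times, with a constant factor lost each time. The second can be used $O(u)$ times, with a factor $\exp(O(u))$ lost each time. The third ends the iteration and costs $\exp(O(u^2))$. So $V(1)\ge\exp(-O(u^2))$.

By Lemma~\ref{final}(a), one forward pass from arbitrary neighbors leads, with probability at least $0.9$, to a merger or to a start covered by $V(1)$. This proves (\ref{goal}) and the theorem. $\square$

\section{Complexity of resampling one block}

Here we prove Theorem~\ref{base}. Let column $k$ contain all the rows $1,\dots,m$. By (\ref{mono}), the columns $j\le k$ are prefixes, and the columns $j>k$ end at row $m$.

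Let $U$ be the set of rows matched to the columns $j\le k$, and put $x_s=|U\cap[1,s]|$. Given $U$, assign the columns $j\le k$ in increasing order and the others in decreasing order. The number of choices for column $j$ is
$$h_j=x_{\beta_j}-j+1\quad(j\le k),\qquad h_j=x_{\alpha_j-1}+j-k-\alpha_j+1\quad(j>k).$$
So $U$ corresponds to $W(U)=\prod_j\max\{h_j,0\}$ matchings, and a uniform one among them is obtained by $m$ uniform choices. It remains to draw a $k$-set $U$ with probability proportional to $W(U)$.

\medskip
{\bf A rapidly mixing walk.} Call a nonnegative function $W$ on $k$-sets \emph{valuated} if, whenever $W(U)W(U')>0$ and $i\in U\setminus U'$, there is $i'\in U'\setminus U$ with
\begin{equation}\label{val}
W(U)W(U')\le W(U-i+i')\,W(U'+i-i').
\end{equation}
We use two published results.
\begin{itemize}
\item The generating polynomial of a valuated function is strongly log-concave (Br\"and\'en and Huh, 2020, Theorems 3.14 and 2.30).
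\item Let $\pi$ be a distribution on $k$-sets with a strongly log-concave generating polynomial. Consider the walk that removes a uniform element $i$ from $U$ and adds $i'\notin U-i$ with probability proportional to $\pi(U-i+i')$. From any set in the support, it is within $\delta$ of $\pi$ after $O\big(k(\log\log(3/\pi_{\min})+\log(2/\delta))\big)$ steps, where $\pi_{\min}$ is the least positive probability (Cryan, Guo and Mousa, 2021, Theorem 1).
\end{itemize}

Our $W$ is valuated. This is a standard property of laminar concave functions (Murota, 2003), and we recall the argument. Let $x'$ be the counting function of $U'$. If $x_i>x'_i$, take for $i'$ the first element of $U'\setminus U$ after $i$. On $[i,i')$ we have $x_s>x'_s$, and the exchange lowers $x_s$ and raises $x'_s$ by 1. Now (\ref{val}) follows from $(h-1)(h'+1)\ge hh'$ for integers $h>h'$. If $x_i\le x'_i$, then $x_{i-1}<x'_{i-1}$, and the same argument works with the last element of $U'\setminus U$ before $i$.

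Since $\pi_{\min}\ge1/m!$, it suffices to simulate $O(m\ell)$ steps, each with error $O(e^{-6\ell})$.

\medskip
{\bf One step.} The weight $W(U-i+i')$ is nonincreasing in $i'$. Number the candidates $i'$ from left to right, and bound the weight of the $q$-th by that of the $2^{\lfloor\log_2q\rfloor}$-th. These bounds sum to at most twice the total weight. Rejection sampling, stopped after $O(\ell)$ trials, therefore needs $O(\ell)$ evaluations of $\ln(W(U-i+i')/W(U))$, each to accuracy $e^{-8\ell}$. A balanced tree gives access to $U$ and its complement by rank.

We refuse any move that lowers $\ln W$ by more than $8\ell$. The exact walk makes such a move with probability at most $me^{-8\ell}$, since $i'=i$ is always a candidate.

\medskip
{\bf Evaluating the weights.} Sort the factors $h_j$ by the index of the $x_s$ on which they depend. A move changes all factors in one range by the same $\sigma=\pm1$. So we need range sums of $\ln(h_j+\sigma)-\ln h_j$.

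Give each factor a level $v\ge0$ with $2^v\le h_j\le2^{v+3}$. Initially, and whenever these inequalities fail, set $v=\max\{0,\lfloor\log_2h_j\rfloor-1\}$. Between two resets the factor changes by a ratio of at least 2.

Store the factors in a segment tree with deferred range additions. For each level, a node keeps the exact power sums, up to order $O(\ell)$, of its factors of that level. An addition updates them by the binomial formula. A node also keeps the minima of $h_j$, $h_j-2^v$, and $2^{v+3}-h_j$. These detect zero weights and locate the factors to be reset.

For $\sigma\in\{-1,0,1\}$ and $h_j+\sigma\ge1$, the ratio $(h_j+\sigma)/2^{v+4}$ lies in $[1/32,1]$. On this interval, $O(\ell)$ terms of the Taylor series of the logarithm at 1 give the required accuracy. So each evaluation, range addition, or reset takes $\ell^{O(1)}$ operations.

In each move all affected factors change in the same direction. Hence the total variation of all the $\ln h_j$ during the run equals that of $\ln W$. We have $0\le\ln W\le m\ln m$, and $\ln W$ decreases by $O(\ell)$ per step. So this variation is $O(m\ell^2)$, which also bounds the number of resets. Theorem~\ref{base} follows. $\square$

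\section{Proof of Theorem~\ref{main}}

The recursion in shuffle$(1,Q)$ has depth $O(\log\ell)$. So it makes at most
$$J=(2R)^{O(\log\ell)}=\exp\big(O(\ell^{2/3}\log\ell)\big)$$
calls. By Theorem~\ref{base}, a call with $a=b$ costs at most $|P_r\cup P_{r+1}|\,\ell^{O(1)}$ operations. Summing over $r$ gives the stated complexity.

The rows of $I_a\cup\dots\cup I_b$ contain the whole interval of each column from $y_a$ to $y_b$. So these columns belong to the corresponding subproblem, and (\ref{close}) remains valid in it. By Theorem~\ref{two}, if the calls made by shuffle$(a,b)$ were exact resamplings, then it would resample these rows with error at most $e^{-3\ell}$. Theorem~\ref{base} gives the same error for $a=b$. Adding the errors of all calls, we see that shuffle$(1,Q)$ resamples $P_r\cup P_{r+1}$ with error at most $Je^{-3\ell}\le e^{-2\ell}$.

Now suppose that each iteration of the outer loop is an exact resampling. Iteration $r$ fixes the final partners of the rows of $P_r$. It draws them from the uniform distribution, conditioned on the partners of the earlier strips and on the set of columns matched after $P_{r+1}$. Apply Theorem~\ref{local} to the subproblem on $P_r\cup\dots\cup P_d$. Dropping the second condition changes the distribution on $P_r$ by at most $e^{-3\ell}$. If there are no rows after $P_{r+1}$, that condition is void.

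There are at most $n$ strips. So the output is within
$$n(e^{-2\ell}+e^{-3\ell})\le Ne^{-2\ell}\le\varepsilon$$
of the uniform distribution. $\square$

\end{document}
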